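\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\remark}{\noindent{\bf Remark. }}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}_1}
\newcommand{\uq}{\underline{q}}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Energy and Chebyshev Constants]{Energy and Chebyshev Constants in Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of \'A. P. Horv\'ath's paper \emph{Potential Theory and Quadratic Programming} is a chain of equalities expressing the value of an infinite quadratic program as a limit of Chebyshev constants. We show that one of these equalities is false under the stated hypotheses, already for the logarithmic kernel on an interval. We give short proofs of the other steps. We also prove the whole chain, for every nonnegative symmetric lower semicontinuous kernel, when the minimax problems are posed on the supports of the cutting plane minimizers.
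\end{abstract}
\maketitle

\section{Introduction}

If a kernel satisfies Frostman's maximum principle, then the Wiener energy $w$ of a compact set equals two minimax values $q$, $\uq$ of the potential, and also the Chebyshev constant $M$. In the abstract setting this goes back to Choquet \cite{ch}, Fuglede \cite{fu}, \cite{fu1} and Ohtsuka \cite{o}; see Farkas and Nagy \cite{fana} and Farkas and R\'ev\'esz \cite{fare}. Horv\'ath \cite{h} defined these quantities for convex sets of measures, with extreme points in the role of Dirac measures. She applied them to a set $\cR$ of probability measures given by a compact family of linear equations. If $\cR^{(n)}$ are the relaxations of $\cR$ produced by a cutting plane algorithm, her main result \cite[Theorem 4]{h} asserts that
$$w(\cR)=\lim_n w(\cR^{(n)})=\lim_n q(\cR^{(n)})=\lim_n \uq(\cR^{(n)})=\lim_n M(\cR^{(n)}),$$
under the maximum principle and some conditions on the constraints. All references to \cite{h} are to its arXiv text.

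This statement cannot be proved at full strength, because \emph{its second equality is false}. We give an example satisfying all of its hypotheses in which the first two terms are below $2.90$ and the other three are above $2.96$. The cause is that linear constraints act as an external field, so the equilibrium potential need not be constant on the support.

We prove the following instead. The first equality always holds, and $w\le q=\uq=M$ on each $\cR^{(n)}$. The entire chain holds if $q$, $\uq$ and $M$ are computed on the support of the $n$th minimizer. Neither assertion needs the maximum principle or the conditions on the constraints. Finally, the chain holds in its original form if one assumes that the sets $\cR^{(n)}$ are appropriate, a property which \cite[Lemma 10]{h} incorrectly claims to be automatic.

The argument of \cite{h} goes through a minimax theorem for extended-valued functions, a separate discretization by nets, and exceptional sets of infinite energy. Here one separation in $\mathbb{R}^r$ gives the minimax equality and the discretization together. One perturbation, $\mu\mapsto(1+th)\mu$, describes both the extreme points and the equilibrium potential. These devices are classical, and their sources are given where they are used.

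Section 2 fixes the notation. Section 3 deals with finitely many constraints. Section 4 contains the passage to the limit, the corrected theorem and the counterexample. The Appendix computes the potential used in the counterexample, and gives finite problems converging to $w(\cR)$ which do not involve the supports.

\section{Definitions and Notation}

Throughout, $X$ is a compact metrizable space and $k:X\times X\to[0,\infty]$ is symmetric and lower semicontinuous (l.s.c.). The set $\cM(X)$ of Borel probability measures carries the $w^*$-topology, in which it is compact and metrizable. Put
$$U^\mu(y)=\int k(x,y)\,d\mu(x),\qquad E(\mu,\nu)=\int U^\mu d\nu=E(\nu,\mu),\qquad E(\mu)=E(\mu,\mu).$$
Since $k$ is an increasing limit of nonnegative continuous functions, monotone convergence shows that $U^\mu$ is l.s.c., that $E$ is jointly l.s.c., and that
\begin{equation}\label{minor}
E(\mu,\nu)=\sup\Big\{\int h\,d\nu:\ h\in C(X),\ h\le U^\mu\Big\}.
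\end{equation}
The \emph{maximum principle} means that $\sup_X U^\mu=\sup_{\supp\mu}U^\mu$ for all $\mu\in\cM(X)$. It is assumed only where we say so.

\begin{defi}[\cite{h}]
Let $\cP\subset\cM(X)$ be nonempty, compact and convex, and let $\Ex\cP$ be the set of its extreme points. Put
$$w(\cP)=\min_{\mu\in\cP}E(\mu),$$
$$q(\cP)=\inf_{\mu\in\cP}\sup_{\nu\in\Ex\cP}E(\mu,\nu),\qquad
\uq(\cP)=\sup_{\mu\in\cP}\inf_{\nu\in\Ex\cP}E(\mu,\nu),$$
$$M_m(\cP)=\sup_{\substack{\mu\in\cP\\ \mathrm{card}(\supp\mu)\le m}}\ \inf_{\nu\in\Ex\cP}E(\mu,\nu),\qquad
M(\cP)=\lim_{m\to\infty}M_m(\cP).$$
The set $\cP$ is appropriate if the following holds for every $t$ and every $\mu\in\cP$ of finite energy: if $E(\mu,\nu)\ge t$ for all $\nu\in\cP$ of finite energy, then $U^\mu\ge t$ $\mu$-a.e.
\end{defi}

The sequence $M_m(\cP)$ is nondecreasing, and infinite values are allowed. A measure attaining $w(\cP)$ is called an \emph{equilibrium measure} of $\cP$.

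\begin{defi}
A moment set is a nonempty set of the form
$$\cP=\Big\{\mu\in\cM(X):\ \int f_i\,d\mu=c_i,\ i=1,\dots,N\Big\},\qquad f_i\in C(X).$$
We write $f_0=1$ and $V=\mathrm{span}\{f_0,\dots,f_N\}$. For compact $K\subset X$ we put $\cP(K)=\{\mu\in\cP:\supp\mu\subset K\}$.
\end{defi}

A moment set is compact and convex, and a function in $V$ has the same integral against all of its members. If $\cP(K)$ is nonempty, it is a moment set on the space $K$.

\section{Energy-type Expressions on Moment Sets}

\subsection{Extreme Points and Equilibrium Measures}

Part (a) of the first lemma is well known, as is its proof; see Douglas \cite{do} and Karr \cite{k}. Part (b) is a Lagrange multiplier rule. For $N=0$ it is contained in \cite[Theorem 2.4]{fu}; compare also the equilibrium conditions for external fields in \cite[Chapter I]{st}.

\begin{lemma}\label{pert}
Let $\cP$ be a moment set and $\mu\in\cP$.

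\noindent{\rm (a)} If $\mu\in\Ex\cP$, then $\supp\mu$ has at most $N+1$ points.

\noindent{\rm (b)} If $E(\mu)=w(\cP)<\infty$, then there is $p\in V$ such that $U^\mu=p$ $\mu$-a.e.\ and $U^\mu\le p$ everywhere on $\supp\mu$.
\end{lemma}

\begin{proof}
Let $H$ be the space of bounded Borel functions $h$ with $\int hf_i\,d\mu=0$ for $i=0,\dots,N$. If $h\in H$ and $|t|$ is small, then $(1+th)\mu\in\cP$.

(a) Suppose that $\supp\mu$ contains $N+2$ points. They have disjoint open neighborhoods, each of positive measure. Some nontrivial linear combination $h$ of the indicators of these neighborhoods lies in $H$. Then $\mu$ is the midpoint of the distinct measures $(1\pm th)\mu\in\cP$, so it is not extreme.

(b) For $h\in H$ the polynomial
$$E((1+th)\mu)=E(\mu)+2t\int hU^\mu d\mu+t^2\iint k(x,y)h(x)h(y)\,d\mu(x)d\mu(y)$$
has finite coefficients and a local minimum at $t=0$. So the functional $h\mapsto\int hU^\mu d\mu$ on the bounded Borel functions vanishes on the common kernel $H$ of the functionals $h\mapsto\int hf_i\,d\mu$. It is therefore a linear combination of them, which means that $U^\mu=p$ $\mu$-a.e.\ for some $p\in V$. The set $\{U^\mu>p\}$ is open and $\mu$-null, so it misses $\supp\mu$.
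\end{proof}

\subsection{Discretization}

The next lemma gives, for moment sets, the conclusions of \cite[Corollary 1, Lemma 6, Theorem 3]{h} that enter the main theorem. For $\cP=\cM(X)$ see \cite{o}, \cite{fare}. The first step of the proof is Bauer's principle. The second is the standard separation proof of the minimax theorem, arranged so that the measure it produces is already discrete.

\begin{lemma}\label{sep}
For every moment set $\cP$ we have $w(\cP)\le q(\cP)=\uq(\cP)=M(\cP)$.
\end{lemma}

\begin{proof}
For every $\mu\in\cM(X)$,
\begin{equation}\label{ext}
\sup_{\nu\in\Ex\cP}E(\mu,\nu)=\sup_{\nu\in\cP}E(\mu,\nu),\qquad
\min_{\nu\in\Ex\cP}E(\mu,\nu)=\min_{\nu\in\cP}E(\mu,\nu).
\end{equation}
Indeed, by the Krein--Milman theorem the integral of a continuous function has the same supremum over $\Ex\cP$ as over $\cP$, so \eqref{minor} gives the first equality. The minimizers of $E(\mu,\cdot)$ form a nonempty compact face of $\cP$. This face has an extreme point, which is extreme in $\cP$, and this gives the second equality.

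Thus $\nu$ may range over all of $\cP$ in Definition 1. The choice $\nu=\mu$ gives $w(\cP)\le q(\cP)$. For $\sigma,\mu\in\cP$ we have $\inf_\nu E(\sigma,\nu)\le E(\sigma,\mu)\le\sup_\nu E(\mu,\nu)$, and hence $M(\cP)\le\uq(\cP)\le q(\cP)$.

Now fix a real $t<q(\cP)$. By \eqref{minor}, for each $\nu\in\cP$ there are $\sigma\in\Ex\cP$ and a continuous $h\le U^\sigma$ with $\int h\,d\nu>t$. This inequality is an open condition on $\nu$, so finitely many pairs $(\sigma_1,h_1),\dots,(\sigma_r,h_r)$ suffice for all of $\cP$. In other words, the compact convex set
$$\Big\{\Big(\int h_1\,d\nu,\dots,\int h_r\,d\nu\Big):\nu\in\cP\Big\}\subset\mathbb{R}^r$$
misses $(-\infty,t]^r$. Separate the two sets strictly by a linear functional that is larger on the first. It is bounded above on $(-\infty,t]^r$, so its coefficients $\theta_j$ are nonnegative, and we may assume $\sum\theta_j=1$. Then $\sigma=\sum\theta_j\sigma_j\in\cP$ satisfies
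$$E(\sigma,\nu)\ge\sum_j\theta_j\int h_j\,d\nu>t\qquad\text{for all }\nu\in\cP.$$
By Lemma \ref{pert}(a), $\sigma$ has finite support, so $M(\cP)\ge t$. Hence $M(\cP)\ge q(\cP)$.
\end{proof}

It remains to see when $w\le q$ is an equality. Part (b) below is \cite[Corollary 2]{h} for moment sets, and its proof is Frostman's argument, as it is there.

\begin{theorem}\label{fixed}
Let $\mu$ be an equilibrium measure of a moment set $\cP$, and let $S=\supp\mu$.

\noindent{\rm (a)} We have $w(\cP)=q(\cP(S))=\uq(\cP(S))=M(\cP(S))$.

\noindent{\rm (b)} If $\cP$ is appropriate and $k$ satisfies the maximum principle, then $w(\cP)=q(\cP)=\uq(\cP)=M(\cP)$.
\end{theorem}

\begin{proof}
Put $w=w(\cP)=w(\cP(S))$. By Lemma \ref{sep} we only need $q\le w$ in each case, and we may assume $w<\infty$.

(a) Take $p$ from Lemma \ref{pert}(b). For every $\nu\in\cP(S)$,
$$E(\mu,\nu)\le\int p\,d\nu=\int p\,d\mu=E(\mu)=w.$$

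(b) Let $\nu\in\cP$ have finite energy. Expanding $E((1-t)\mu+t\nu)\ge w$ to first order as $t\downarrow0$ gives $E(\mu,\nu)\ge w$. Since $\cP$ is appropriate, $U^\mu\ge w$ $\mu$-a.e. But $\int U^\mu d\mu=w$, so the open set $\{U^\mu>w\}$ is $\mu$-null and misses $S$. By the maximum principle it is empty. Thus $E(\mu,\nu)\le w$ for all $\nu\in\cP$.
\end{proof}

\section{Infinite Quadratic Programming}

Let $Z$ be a compact metrizable space, $\Phi\in C(X\times Z)$ and $g\in C(Z)$. The problem $(\mathrm{CQP}_e)$ of \cite{h} asks for $w(\cR)$, where
$$\cR=\Big\{\mu\in\cM(X):\ \int\Phi(x,z)\,d\mu(x)=g(z)\ \text{ for all }z\in Z\Big\}.$$
We assume that $\cR$ is nonempty.

\subsection{The cutting plane algorithm}

Start from a set $Z_1=\{z_1,z_2\}\subset Z$. Given $Z_n$, let $\cR^{(n)}\supset\cR$ be the moment set defined by the constraints with $z\in Z_n$. Choose an equilibrium measure $\mu_n$ of $\cR^{(n)}$ and put
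$$\Psi_n(z)=\int\Phi(x,z)\,d\mu_n(x)-g(z).$$
If $\Psi_n\equiv0$, the algorithm stops, and we continue all sequences as constant ones. Otherwise $Z_{n+1}$ is obtained by adding to $Z_n$ a minimum point and a maximum point of $\Psi_n$. (In \cite{h} the index counts nodes instead of steps. This is immaterial, because $w$ is monotone in the set of nodes and Section 3 applies to every moment set.)

The following is \cite[Lemma 8]{h}. Convergence arguments of this type go back to Kelley \cite{ke} and to Blankenship and Falk \cite{bf}.

\begin{lemma}\label{cut}
The numbers $w(\cR^{(n)})$ increase to $w(\cR)$.
\end{lemma}

\begin{proof}
They are nondecreasing and at most $w(\cR)$. Take a subsequence along which $\mu_n\to\mu$. The functions $\Psi_n$ are equicontinuous, so along this subsequence they converge uniformly to $\Psi=\int\Phi(x,\cdot)\,d\mu(x)-g$. If $l>n$, then $\Psi_l$ vanishes at a point where $|\Psi_n|$ is largest, and so
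$$\|\Psi_n\|_\infty\le\|\Psi_n-\Psi_l\|_\infty .$$
Letting $n,l\to\infty$ along the subsequence gives $\Psi=0$, that is, $\mu\in\cR$. By lower semicontinuity, $w(\cR)\le E(\mu)\le\lim_n w(\cR^{(n)})$.
\end{proof}

\subsection{The corrected theorem}

For compact sets $K_n\subset X$ with $\cR^{(n)}(K_n)\ne\emptyset$, consider the chain
\begin{equation}\label{chain}
\begin{split}
w(\cR)&=\lim_{n\to\infty}w(\cR^{(n)})=\lim_{n\to\infty}q(\cR^{(n)}(K_n))=\lim_{n\to\infty}\uq(\cR^{(n)}(K_n))\\
&=\lim_{n\to\infty}M(\cR^{(n)}(K_n))=\lim_{n\to\infty}\lim_{m\to\infty}M_m(\cR^{(n)}(K_n)).
\end{split}
\end{equation}
With $K_n=X$ this is the conclusion of \cite[Theorem 4]{h}. It is claimed there under the following hypotheses, in which $f_i=\Phi(\cdot,z_i)$ and $c_i=g(z_i)$ correspond to the nodes $z_i$.
\begin{itemize}
\item[(H1)] The kernel satisfies the maximum principle.
\item[(H2)] The $f_i$ and $c_i$ are positive, and no $f_i$ is constant on a nonempty open set.
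\item[(H3)] The kernel is infinite on the diagonal, or $1,f_1,\dots,f_N$ is a Descartes system at each stage.
\end{itemize}
The next theorem assumes none of these, except (H1) in part (c).

\begin{theorem}\label{main}
{\rm (a)} We have $w(\cR)=\lim_n w(\cR^{(n)})$, and for every $n$
$$w(\cR^{(n)})\le q(\cR^{(n)})=\uq(\cR^{(n)})=M(\cR^{(n)})=\lim_{m\to\infty}M_m(\cR^{(n)}).$$

\noindent{\rm (b)} The whole chain \eqref{chain} holds with $K_n=\supp\mu_n$.

\noindent{\rm (c)} The whole chain \eqref{chain} holds with $K_n=X$ if $k$ satisfies the maximum principle and the sets $\cR^{(n)}$ are appropriate for all large $n$.
\end{theorem}

\begin{proof}
Combine Lemma \ref{cut} with Lemma \ref{sep}, Theorem \ref{fixed}(a) and Theorem \ref{fixed}(b), respectively.
\end{proof}

\subsection{A counterexample}

We now show that (H1)--(H3) do not imply \eqref{chain} with $K_n=X$. We prescribe the mean and the variance. The choice of test measures is suggested by the classical fact that the semicircle law is the logarithmic equilibrium measure in a quadratic field, cf.\ \cite{st}.

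\begin{theorem}\label{counter}
Let $X=[1,2]$, $k(x,y)=\log\frac1{|x-y|}$, $Z=Z_1=\{1,2\}$, and
$$\Phi(x,z)=x^z,\qquad g(1)=\frac32,\qquad g(2)=\frac94+\frac1{200}.$$
Then $\cR$ is nonempty, and {\rm (H1)}, {\rm (H2)} and both alternatives in {\rm (H3)} hold. Nevertheless, for every $n$,
$$w(\cR)=w(\cR^{(n)})<2.90,\qquad q(\cR^{(n)})=\uq(\cR^{(n)})=M(\cR^{(n)})>2.96.$$
\end{theorem}

\begin{proof}
On $X\times X$ the kernel is nonnegative, symmetric, l.s.c.\ and infinite on the diagonal. An upper bound for a logarithmic potential on the compact support of its measure holds in the whole plane \cite[Theorem 3.1.4]{ra}, which gives (H1). Condition (H2) is clear, and $1,x,x^2$ is a Descartes system on $[1,2]$ by Descartes' rule of signs. Since $Z_1=Z$, every $\cR^{(n)}$ equals $\cR$, the set of probability measures on $X$ with mean $\frac32$ and variance $\frac1{200}$.

Let $\tau_s$ be the semicircle law with mean $\frac32$ and variance $s^2$. Its density is $\frac1{2\pi s^2}\sqrt{4s^2-(x-\frac32)^2}$ on $|x-\frac32|\le2s$. We use the classical formula, verified in the Appendix,
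\begin{equation}\label{semi}
U^{\tau_s}(x)\ge\log\frac1s+\frac12-\frac{(x-\frac32)^2}{4s^2}\quad(x\in\mathbb{R}),\quad\text{with equality on }\supp\tau_s .
\end{equation}

The measure $\tau=\tau_{1/\sqrt{200}}$ belongs to $\cR$. Integrating \eqref{semi} against it gives
$$w(\cR)\le E(\tau)=\tfrac12\log200+\tfrac14=2.899\ldots$$
Next put
$$\sigma=\tfrac{98}{99}\,\tau_{1/20}+\tfrac1{198}(\delta_1+\delta_2).$$
This probability measure has mean $\frac32$ and variance $\frac{98}{99}\cdot\frac1{400}+\frac1{99}\cdot\frac14=\frac1{200}$, so $\sigma\in\cR$. By $k\ge0$ and \eqref{semi}, every $\nu\in\cR$ satisfies
$$E(\sigma,\nu)\ge\tfrac{98}{99}\int\Big(\log20+\tfrac12-100\big(x-\tfrac32\big)^2\Big)d\nu(x)=\tfrac{98}{99}\log20=2.965\ldots$$
Hence $\uq(\cR)>2.96$. Lemma \ref{sep} gives the same bound for $q$ and $M$.
\end{proof}

\remark

\noindent{\bf (1)} By Theorem \ref{fixed}(b), this set $\cR$ is not appropriate, contrary to \cite[Lemma 10]{h}. The proof of that lemma assumes that a certain determinant $\det A(\Theta)$ is not identically zero. The rows of $A(\Theta)$ consist of integrals of $f_1-c_1,\dots,f_N-c_N$ and $U^\mu-w$ against measures absolutely continuous with respect to the equilibrium measure $\mu$. By Lemma \ref{pert}(b), $U^\mu-w=\sum_i\lambda_i(f_i-c_i)$ $\mu$-a.e.\ for some constants $\lambda_i$. So the last row is a combination of the others, and the determinant always vanishes.

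\noindent{\bf (2)} The example does not depend on $Z$ being finite. Both estimates survive the addition of any constraints satisfied by $\tau$ and $\sigma$, such as the vanishing of all odd central moments. The kernel can also be made strictly positive, since adding a constant to it shifts all the quantities equally.

\section{Appendix}

First we verify \eqref{semi}. By translation and scaling we may take mean $0$ and $s=1$. The semicircle law is then the image of $\frac1{2\pi}(1-\cos2\theta)\,d\theta$ on $[0,2\pi]$ under $\theta\mapsto2\cos\theta$. Write $x=\zeta+\zeta^{-1}$ with $|\zeta|\ge1$. From $x-2\cos\theta=\zeta(1-e^{i\theta}/\zeta)(1-e^{-i\theta}/\zeta)$ we get
$$\log|x-2\cos\theta|=\log|\zeta|-2\sum_{j\ge1}\frac{\operatorname{Re}\zeta^{-j}}{j}\cos j\theta,$$
with convergence in $L^2(d\theta)$. Termwise integration shows that the potential is
$$U(x)=-\log|\zeta|-\tfrac12\operatorname{Re}\zeta^{-2}.$$
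If $x=2\cos\varphi$, this equals $-\frac12\cos2\varphi=\frac12-\frac{x^2}4$. If $x=\pm2\cosh u$ with $u\ge0$, it exceeds $\frac12-\frac{x^2}4$ by $\frac12\sinh2u-u\ge0$. This proves \eqref{semi}.

\medskip

The purpose of \cite[Theorem 4]{h} is to reach $w(\cR)$ through finite problems, and those in Theorem \ref{main}(b) involve the supports of the minimizers. The supports can be avoided by using a transfinite diameter in place of the Chebyshev constant. For a moment set $\cP$ and $m\ge2$ put
$$D_m(\cP)=\inf_{\nu_1,\dots,\nu_m\in\Ex\cP}\frac1{m(m-1)}\sum_{i\ne j}E(\nu_i,\nu_j).$$
By Lemma \ref{pert}(a) this is a problem in at most $m(N+1)$ points of $X$ and their weights. The proof below is the argument of Choquet \cite{ch}, as presented in \cite[Section 3]{fana}, with extreme points in place of Dirac measures.

\begin{proposition}
For every moment set $\cP$ we have $D_m(\cP)\to w(\cP)$. Consequently
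$$w(\cR)=\lim_{n\to\infty}\lim_{m\to\infty}D_m(\cR^{(n)}).$$
\end{proposition}

\begin{proof}
Start with all $\nu_i$ equal to an equilibrium measure. By the second equality in \eqref{ext}, applied to the mean of the other $m-1$ measures, we can replace the $\nu_i$ one at a time by extreme points without increasing the sum. Hence $D_m(\cP)\le w(\cP)$.

For the converse we may assume that $d=\liminf_m D_m(\cP)$ is finite. Choose $\nu_1,\dots,\nu_m$ with value at most $D_m(\cP)+\frac1m$, and let $\sigma_m\in\cP$ be their mean. For continuous $h$ with $0\le h\le k$,
$$\iint h\,d\sigma_m\,d\sigma_m\le D_m(\cP)+\frac{1+\max h}{m}.$$
Pass to a subsequence with $D_m(\cP)\to d$ and $\sigma_m\to\sigma\in\cP$. Taking the limit and then the supremum over $h$ gives $w(\cP)\le E(\sigma)\le d$. The last assertion follows from Lemma \ref{cut}.
\end{proof}

\end{document}
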